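# Convergence of iterative shrinkage-thresholding with Laplace mixture weights: a short proof of the corrected theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem of Ravazzi and Magli for 2-LMM-ISTA, a shrinkage-thresholding algorithm whose weights are learned from a mixture of two Laplace distributions. The theorem is false as printed: we give one counterexample with a large sparsity ratio and one in which the two components merge. We then prove that there are no other exceptions. If the sparsity ratio is below $(3-\sqrt5)/2$ and the row space of the sensing matrix contains no sign vector, the original conclusion holds for all measurements, all initializations, and the whole stated range of step sizes. One descent inequality replaces the original chain of auxiliary results. Convergence of the whole sequence, which the original argument does not establish, follows because its possible limits are isolated.

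**Keywords:** Compressed sensing, Mixture models, Reweighted $\ell_1$ minimization, Convergence of iterates

## 1 Introduction

Compressed sensing asks for a sparse vector of $\mathbb R^n$ that explains measurements $y\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$. A standard tool is the iterative shrinkage-thresholding algorithm (ISTA, [2]). Ravazzi and Magli [1] tune its thresholds by fitting a two-component Laplace mixture model (2-LMM) to the current estimate. Their main result [1, Theorem 2] asserts that the estimate and all the mixture parameters converge to a stationary point.

The proof in [1, Appendix 3] passes through four lemmas and two propositions, and it has two gaps. Its descent estimate needs a step size $\tau<\|A\|^{-2}$, whereas the theorem allows $\tau<2\|A\|^{-2}$. Its last step infers convergence from boundedness and vanishing increments, properties shared by $\sin(\log t)$.

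We show that the printed statement needs two restrictions, and we prove it under those restrictions. The proof uses no result of [1], no surrogate functional, and no preliminary proof that the whole sequence is bounded. It distinguishes two cases, according to whether the narrower component collapses to a point mass. Much of its length goes to the step missing from [1]. We know of no earlier complete proof.

### 1.1 Outline

Section 2 recalls the algorithm. Section 3 discusses earlier work and gives the theorem and the counterexamples, and Section 4 concludes. The proofs are in Appendices 1 and 2.

### 1.2 Notation

The vector $|x|$ has entries $|x_i|$, and $r(x)_k$ is the $k$th largest of them. Unmarked norms are Euclidean or spectral. We write $x\cdot w=\sum_i x_iw_i$, without conjugation for complex vectors. The columns of $A$ indexed by $I$ form $A_I$. Soft thresholding is $\eta_w(x)_i=\operatorname{sgn}(x_i)\max\{|x_i|-w_i,0\}$. The map $\sigma_s$ keeps $s$ entries of largest modulus and sets the others to zero. Finally, $F\asymp G$ means $F=O(G)$ and $G=O(F)$.

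## 2 Mathematical formulation

### 2.1 The mixture model

Fix $\lambda>0$ and an integer $1\le K<n$. Put $p=K/n$, $f(x)=\frac12\|Ax-y\|^2$, and, for scales $\alpha,\beta>0$,
$$P_i=\frac{1-p}{\alpha}e^{-|x_i|/\alpha},\qquad Q_i=\frac p\beta e^{-|x_i|/\beta},\qquad a_i(x,\alpha,\beta)=\frac{P_i}{P_i+Q_i}.$$
The cost function [1, (12)] is
$$V=f(x)+\lambda\sum_i\Big[\pi_i\log\frac{\pi_i}{P_i}+(1-\pi_i)\log\frac{1-\pi_i}{Q_i}\Big]+\lambda\epsilon\Big(\frac1\alpha+\frac1\beta\Big),$$
where $\pi\in[0,1]^n$ has at least $K$ zero entries.

### 2.2 The algorithm

Fix $c\ge0$. Start from any $x^0$ and any $\alpha^0,\beta^0>0$, with $\pi^0=\mathbf 1$ and $\epsilon^0=1$. The iterates $\zeta^t=(x^t,\pi^t,\alpha^t,\beta^t,\epsilon^t)$ of 2-LMM-ISTA are given by
$$x^{t+1}=\eta_{\lambda\tau\omega^t}\big(x^t-\tau\nabla f(x^t)\big),\qquad \omega^t=\frac{\pi^t}{\alpha^t}+\frac{\mathbf 1-\pi^t}{\beta^t},\tag{1}$$
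$$\pi^{t+1}=\sigma_{n-K}\big(a(x^{t+1},\alpha^t,\beta^t)\big),\tag{2}$$
$$\epsilon^{t+1}=\min\Big\{\epsilon^t,\ \frac1{\log(t+1)}+c\|\Delta^t\|+\frac{r(x^{t+1})_{K+1}}n\Big\},\tag{3}$$
$$\alpha^{t}=\frac{\pi^{t}\cdot|x^{t}|+\epsilon^{t}}{S^{t}},\qquad \beta^{t}=\frac{(\mathbf 1-\pi^{t})\cdot|x^{t}|+\epsilon^{t}}{n-S^{t}}\qquad(t\ge1).\tag{4}$$
Here $\Delta^t=x^{t+1}-x^t$, $S^t=\|\pi^t\|_1$, and $1/\log1=\infty$.

Let $T^{t+1}$ be the set of the $K$ zeros of $\pi^{t+1}$. Since $a_i$ is monotone in $|x_i|$, we take it to index the $K$ largest entries of $|x^{t+1}|$ if $\alpha^t\le\beta^t$, and the $K$ smallest otherwise. Among equal entries, smaller indices are put in $T^{t+1}$ first. Some fixed rule is needed, since arbitrary choices would let $\pi^t$ oscillate even when $x^t\equiv0$.

## 3 Main result

### 3.1 Relation to prior literature

Our descent inequality combines the sufficient decrease of a proximal gradient step [3] with Neal and Hinton's view of expectation maximization [4]. The case distinction is modeled on the analysis of reweighted least squares in [5]. Lemma 2(a) is classical (see [6]), and the level-crossing argument in Proposition 3 is familiar from stochastic approximation [7].

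Convergence of nonconvex descent methods is usually derived from the Kurdyka–Łojasiewicz inequality [8]. Versions with a moving parameter, such as [9], require summability conditions that the term $1/\log(t+1)$ in (3) does not appear to provide.

We prove instead that the stationary points are isolated, using a special case of Ax's theorem [10]. Ax's theorem was recently used to show that Gaussian mixture densities have finitely many critical points, by Wang (as credited in [11]), Okuno [11], and Améndola and Rodriguez [12]. Appendix 2 has the same plan as [12], combining Ax's theorem with a finite-fiber property. What is specific to our problem is the verification of that property.

### 3.2 Convergence analysis

**Definition 1** *A point $(x,\pi,\alpha,\beta,\epsilon)$ is $\tau$-stationary if it satisfies (1), (2), and (4) with the time indices removed and with ties resolved in any way.*

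These are the relations [1, (19)], with $\epsilon$ outside the sums, as in the algorithm. A limit may have $\alpha=0$ or $\beta=0$, as in [1, Appendix 4], and then $\omega$ and $a$ contain undefined quotients. We read them as subsequential limits of their values along the iterates, with $\eta_\infty=0$. Passing to the limit in the updates shows that **if $\zeta^t$ converges and $\lim\pi^t\ne0$, the limit is $\tau$-stationary.**

**Theorem 1** (2-LMM-ISTA convergence) *Assume that any $K$ columns of $A$ are linearly independent, that $0<\tau<2\|A\|^{-2}$, and that $p<(3-\sqrt5)/2$. For every $y$ and every initialization, at least one of the following holds.*

*(a) The sequence $\zeta^t$ converges to a $\tau$-stationary point.*

*(b) It has a $\tau$-stationary accumulation point at which $\alpha=\beta>0$ and no entry of $x$ vanishes.*

*If the row space of $A$ contains no vector of $\{-1,1\}^n$, then (a) always holds.*

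The last assertion follows because (b) gives $A^\top(y-Ax)=(\lambda/\alpha)\operatorname{sgn}(x)$. Its hypothesis holds for almost every $A$ with $m<n$, though not for Rademacher matrices. For any $A$, case (b) requires a Lasso solution with full support.

The bound on $p$ makes precise the modeling assumption $p\ll1/2$ of [1]. It is equivalent to
$$\gamma:=p/(1-p)^2<1 .$$
The following examples show that neither this bound nor alternative (b) can be removed.

**Example 1** (The bound on $p$ is sharp) Whenever $x^{t+1}=0$, equations (2) and (4) give
$$\frac{\alpha^{t+1}}{\beta^{t+1}}=\frac{n-S^{t+1}}{S^{t+1}}=\frac p{1-p}+\gamma\,\frac{\alpha^t}{\beta^t}.\tag{5}$$
Take any $A$, with $y=0$ and $x^0=0$, so that $x^t\equiv0$. Since $p$ is rational, $\gamma\neq1$. If $\gamma>1$, the ratio grows geometrically, while $\beta^t\ge1/(n\log t)$ for $t\ge3$. Hence $\alpha^t\to\infty$.

**Example 2** (Merging components) Let $m=n=3$ and $K=\lambda=\tau=1$. Put $w=(1,-1,0)^\top$ and choose $A$ with $A^\top A=I+ww^\top/4$, so that $\|A\|^2=3/2$. For large $W$, let $\bar x=(W,W,W-\frac12)^\top$ and $\bar\alpha=W+\frac12$. Choose $y$ with $A^\top(y-A\bar x)=\mathbf 1/\bar\alpha$.

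Write $d^t=(x_1^t-x_2^t)/2$. Start from $x^0=\bar x+w/10$, with scales that satisfy, at $t=0$,
$$\bar\alpha-|d^t|\le\alpha^t<\beta^t\le\bar\alpha+|d^t|,\qquad 0<|d^t|\le\tfrac1{10}.$$
Under these inequalities, (1) gives $x^{t+1}=\bar x-\frac12d^tw+O(|d^t|/W^2)$. Thus $\epsilon$ stays equal to 1, and $T^{t+1}$ is $\{1\}$ or $\{2\}$ according to the sign of $d^{t+1}$. The nonzero entries of $\pi^{t+1}$ are $\frac23+O(|d^t|/W)$. Subtracting $W$ from both sides of (4) yields
$$\alpha^{t+1}=\bar\alpha-\tfrac12|d^{t+1}|+O(|d^t|/W),\qquad \beta^{t+1}=\bar\alpha+\tfrac25|d^{t+1}|+O(|d^t|/W),$$
with absolute implied constants. For large $W$ the inequalities therefore persist, and $d^t$ alternates in sign. So $\pi_1^t$ accumulates at both $0$ and $2/3$.

## 4 Conclusions

The convergence theorem of [1] holds, for its whole range of step sizes, once large sparsity ratios and merging components are excluded. Each of these can make its conclusion fail. We have not decided whether $x^t$ alone must converge in case (b).

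## Appendix 1: proof of Theorem 1

Put $\mu^t=\min\{\alpha^t,\beta^t\}$, $M^t=\max\{\alpha^t,\beta^t\}$, and $V^t=V(\zeta^t)$. For $t\ge3$, equations (3) and (4) give
$$\frac1{\log t}\le\epsilon^t\le n\mu^t,\qquad \beta^t\le\|x^t\|_1+\epsilon^t,\qquad S^t\alpha^t+(n-S^t)\beta^t=\|x^t\|_1+2\epsilon^t.\tag{6}$$

**Lemma 1** (Descent) *Let $\kappa=1/\tau-\|A\|^2/2>0$ and $\phi(s)=s-1-\log s$. For $t\ge1$,*
$$V^t-V^{t+1}\ge\kappa\|\Delta^t\|^2+\lambda S^{t+1}\phi\Big(\frac{\alpha^{t+1}}{\alpha^t}\Big)+\lambda(n-S^{t+1})\phi\Big(\frac{\beta^{t+1}}{\beta^t}\Big),\tag{7}$$
$$V^1\ge V^t\ge f(x^t)+\lambda\sum_i\log\max\{|x_i^t|,\mu^t\}.\tag{8}$$

*Proof* By (1), $-\Delta^t/\tau-\nabla f(x^t)$ is a subgradient of $\lambda\omega^t\cdot|x|$ at $x^{t+1}$. Add the subgradient inequality to $f(x^{t+1})=f(x^t)+\nabla f(x^t)\cdot\Delta^t+\frac12\|A\Delta^t\|^2$ to get
$$f(x^{t+1})+\lambda\omega^t\cdot|x^{t+1}|\le f(x^t)+\lambda\omega^t\cdot|x^t|-\kappa\|\Delta^t\|^2.\tag{9}$$
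This gives the first term of (7).

The $i$th bracket in $V$ equals $D_i-\log(P_i+Q_i)$, where $D_i\ge0$ is the binary relative entropy of $\pi_i$ with respect to $a_i$. We have $D_i=0$ at $\pi_i=a_i$ and $D_i=-\log(1-a_i)$ at $\pi_i=0$. So (2) minimizes $V$ in $\pi$. Step (3) cannot increase $V$, and substituting (4) lowers it by exactly the last two terms of (7).

Finally, (8) follows from $P_i+Q_i\le1/\max\{|x_i|,\mu\}$. □

**Lemma 2** *(a) Let $\bar z$ be isolated among the accumulation points of a sequence $z^t$ in $\mathbb R^d$. If $z^{t_j}\to\bar z$ always implies $z^{t_j+1}\to\bar z$, then $z^t\to\bar z$.*

*(b) If, for large $t$, $x^{t+1}$ vanishes on the symmetric difference of $T^t$ and $T^{t+1}$, then $T^t$ is eventually constant.*

*Proof* (a) Take a closed ball about $\bar z$ containing no other accumulation point. If the sequence left it infinitely often, the terms just before the exits would tend to $\bar z$, and their successors would not.

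(b) By the tie rule, each late change lowers $\sum_{i\in T^t}i$. □

The next statement is proved in Appendix 2.

**Proposition 1** (Isolation) *Fix $\epsilon\ge0$, and consider the triples $(x,\alpha,\beta)$ with $\alpha,\beta>0$ that belong to $\tau$-stationary points with this $\epsilon$. Every such triple with $\alpha\ne\beta$ and $n\epsilon\le r(x)_{K+1}$ is isolated among them.*

**Proposition 2** (No collapse) *If $\limsup\mu^t>0$, then (a) or (b) of Theorem 1 holds.*

*Proof* By (8) and monotonicity, $V^t$ is bounded below. Hence all terms on the right of (7) tend to zero. Put $z^t=(x^t,\alpha^t,\beta^t)$, $\mathcal D=\mathbb R^n\times(0,\infty)^2$, and $\epsilon=\lim\epsilon^t$.

*Step 1: there is an accumulation point in $\mathcal D$.* Along a subsequence on which $\mu^t$ stays away from zero, (8) bounds $x^t$ and (6) bounds $\beta^t$. We are done unless $\alpha^t\to\infty$ along it, in which case $S^t\to0$ along it.

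Call $t$ *light* if $S^t\le\frac12$ and $\alpha^t>\beta^t$. At light times, (8) bounds $\beta^t$ above, and $\|x^t\|_1\le2n\beta^t$ by (4). Moreover,
$$V^t=f(x^t)+\lambda S^t\log\alpha^t+\lambda(n-S^t)\log\beta^t+O(1),\qquad S^t\log\alpha^t\le\|x^t\|_1+1,$$
so $\beta^t$ stays away from zero. It thus suffices to find infinitely many light times with bounded $\alpha^t$.

If $t$ is light, then $S^{t+1}=O(1/\alpha^t)$, and every nonzero $\pi_i^{t+1}$ is at least $a_i(0,\alpha^t,\beta^t)$. Using $\epsilon^{t+1}\le n\beta^t$, we get
$$\alpha^{t+1}\le\|x^{t+1}\|_\infty+\frac{\epsilon^{t+1}}{n-K}\Big(1+\frac{p\,\alpha^t}{(1-p)\beta^t}\Big)\le O(1)+\gamma\alpha^t.$$
So there is a constant $R$ such that $\alpha^t>R$ implies $S^{t+1}\le\frac12$ and $\alpha^{t+1}\le\alpha^t-1$. It also implies $\alpha^{t+1}>\beta^{t+1}$ by (4), since $\pi^{t+1}$ favors the larger entries of $|x^{t+1}|$ and $S^{t+1}<n-S^{t+1}$. From any light time, the times therefore remain light until $\alpha^t\le R$.

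*Step 2: accumulation points in $\mathcal D$ are stationary.* Let $z^{t_j}\to\bar z=(\bar x,\bar\alpha,\bar\beta)\in\mathcal D$. Then $S^{t_j+1}$ stays away from zero, so (7) gives $z^{t_j+1}\to\bar z$. Pass to a subsequence with $T^{t_j+1}=T$ fixed. Taking limits in (1)–(4) shows that $\bar z$, with $\bar\pi=\lim\pi^{t_j+1}$ and $\epsilon$, is $\tau$-stationary, and that $n\epsilon\le r(\bar x)_{K+1}$. In particular $\bar x\ne0$, by (6).

*Step 3: if $\bar\alpha=\bar\beta$, then (b) holds.* Here $\bar\pi_i=1-p$ off $T$, and equating the two expressions in (4) gives
$$\sum_{i\in T,\ j\notin T}(|\bar x_j|-|\bar x_i|)=\vartheta\, n\epsilon,\qquad \vartheta=\frac{2(1-p)^2-1}{1-p}\in(-1,1).$$
The summands have a common sign, and one has modulus $r(\bar x)_1-r(\bar x)_n$. Hence $r(\bar x)_1-r(\bar x)_n\le|\vartheta|\,r(\bar x)_1$, so $r(\bar x)_n>0$.

*Step 4: if $\bar\alpha\ne\bar\beta$, then (a) holds.* Proposition 1 and Lemma 2(a) give $z^t\to\bar z$. It remains to show that $T^t$ is eventually constant.

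Suppose that $k$ enters and leaves $T^t$ infinitely often. Then $\omega_k^t$ has two distinct limit values, and the fixed-point equation for $\bar x_k$ holds with both. So $\bar x_k=0$, and $|\partial_kf(\bar x)|/\lambda$ is at most the smaller value. For large $t$, it follows that $x_k^{t+1}=0$ whenever $\omega_k^t$ is near the larger value.

Let $i$ leave and $j$ enter at a late step. If $\bar\alpha<\bar\beta$, then $j$ had the larger weight, so $|x_i^{t+1}|\le|x_j^{t+1}|=0$. If $\bar\alpha>\bar\beta$, then $i$ had it, so $|x_j^{t+1}|\le|x_i^{t+1}|=0$. Lemma 2(b) applies. □

**Proposition 3** (Collapse) *If $\mu^t\to0$, then (a) of Theorem 1 holds.*

*Proof* By (6), $\epsilon^t\to0$. By (4),
$$\omega_i^t\ge\frac{(\pi_i^t)^2+(1-\pi_i^t)^2}{\|x^t\|_1+\epsilon^t}\ge\frac1{2(\|x^t\|_1+\epsilon^t)}.$$
So if $\liminf\|x^t\|=0$, then $x^t=0$ for all large $t$. In that case (5) and $\gamma<1$ show that $\pi^t$ has a nonzero limit and that $\alpha^t,\beta^t\to0$.

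Assume from now on that $\liminf\|x^t\|>0$ and that $t$ is large. By (6), $M^t$ stays away from zero.

*Step 1: the support settles.* The component that is wider at time $t-1$ has its greatest posterior weight at a largest entry of $|x^t|$. By (4), its new scale is at least $\|x^t\|_\infty/n>\mu^t$. So the order of $\alpha^t$ and $\beta^t$ no longer changes. Define
$$\begin{aligned}\psi^t&=\pi^t,&\Lambda^t&=T^t&&\text{if }\alpha^t<\beta^t,\\ \psi^t&=\mathbf 1-\pi^t,&\Lambda^t&=\{i:|x_i^t|>n\epsilon^t\}&&\text{if }\alpha^t>\beta^t.\end{aligned}$$
In both cases $\omega^t=\psi^t/\mu^t+(\mathbf 1-\psi^t)/M^t$.

Since $\epsilon^t$ decreases infinitely often, (3) gives arbitrarily late times with $r(x^t)_{K+1}\le n\epsilon^t$. At such a time $|\Lambda^t|\le K$, and each $i\notin\Lambda^t$ has $|x_i^t|\le n\epsilon^t\le n^2\mu^{t-1}$. For these $i$, (2) gives $\psi_i^t=1-o(1)$, so $\omega_i^t\ge1/(2\mu^t)$. On the other hand, $\|\nabla f(x^t)\|^2=O(\log(1/\mu^t))$ by (8). Therefore
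$$\operatorname{supp}x^{t+1}\subseteq\Lambda^t .$$
In particular $r(x^{t+1})_{K+1}=0$, so the argument repeats at all later times.

If $\alpha^t>\beta^t$, the sets $\Lambda^t$ decrease. If $\alpha^t<\beta^t$, then $x^{t+1}$ vanishes at the indices entering $T^{t+1}$, hence also at those leaving, and Lemma 2(b) applies. Either way $\Lambda^t$ becomes a fixed set $\Lambda$ of size $k$, with $1\le k\le K$. Since $\|I-\tau A_\Lambda^\top A_\Lambda\|<1$, (1) shows that $x^t$ is bounded.

*Step 2: the narrow component becomes negligible on $\Lambda$.* We claim that
$$M^t=\|x^t\|_1/k+o(1),\qquad \psi^t\cdot|x^t|=o(\mu^t).\tag{10}$$
If $\alpha^t<\beta^t$, this is immediate, because $\psi^t=0$ on $\Lambda$.

Otherwise, each $i\in\Lambda$ has $x_i^{t+1}\ne0$, so $\omega_i^t$ is bounded and $\psi_i^t=O(\mu^t)$. With (4), this gives the first relation. By (2), we also have $\psi_i^t=O(e^{-|x_i^t|/\mu^{t-1}}/\mu^{t-1})$. Use the former bound when $|x_i^t|\le\sqrt{\mu^{t-1}}$ and the latter otherwise, to obtain
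$$\psi^t\cdot|x^t|=o(\mu^t+\mu^{t-1}).$$
Then (4) gives $\mu^t\le2\epsilon^t+\mu^{t-1}/2$.

By (6)–(8), $\sum_{s<t}\|\Delta^s\|^2=O(\log\log t)$. So some $s\in[t/2,t)$ has $\|\Delta^s\|\le t^{-1/3}$, and (3) yields $\epsilon^t=O(1/\log t)$. The recursion and (6) now give $\mu^t\asymp1/\log t$. Hence $\mu^{t-1}=O(\mu^t)$, which proves (10).

*Step 3: convergence.* Put $G(x)=f(x)+\lambda k\log\|x\|_1$. In (9), use $\omega_i^t\ge1/M^t$ on the left and (10) on the right. Concavity of the logarithm gives
$$G(x^{t+1})\le G(x^t)-\kappa\|\Delta^t\|^2+o(1).\tag{11}$$
Let $Z$ be the set of limits of $x^t$ along subsequences on which $\Delta^t\to0$. By (1) and (10), each $x\in Z$, with support $J$, satisfies
$$A_J^\top(y-A_Jx_J)=\xi\operatorname{sgn}(x_J),\qquad \xi\|x\|_1=\lambda k.$$
For given support and signs, the first equation makes $x$ affine in $\xi$. The second is then a polynomial equation in $\xi$ that fails at $\xi=0$. Thus $Z$ is finite.

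Suppose that $G(x^t)$ does not converge. It then crosses some level $\ell\notin G(Z)$ upward infinitely often. At these crossings, (11) forces $\Delta^t\to0$ and $G(x^t)\to\ell$, so $\ell\in G(Z)$, a contradiction.

Hence $G(x^t)$ converges, and $\Delta^t\to0$ by (11). Lemma 2(a) shows that $x^t$ converges. Then $M^t$ converges by (10), and $\psi^t$ tends to the indicator of the complement of $\Lambda$. □

Propositions 2 and 3 together prove Theorem 1.

## Appendix 2: proof of Proposition 1

Besides Puiseux expansions of algebraic functions, we use two textbook facts.

- A non-isolated point of a complex analytic set is the center of a nonconstant holomorphic disc in that set [13].
- For a dominant morphism $X\to Y$ of irreducible varieties, every component of a nonempty fiber has dimension at least $\dim X-\dim Y$ [14, I.8].

The following lemma and its method of proof are due to Ax [10].

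**Lemma 3** *Let $q_1,\dots,q_N$ be holomorphic on a disc. If every $e^{q_i}$ is algebraic over $\mathbb C(q_1,\dots,q_N)$, then all the $q_i$ are constant.*

*Proof* Otherwise, renumber so that $q_1,\dots,q_d$ is a transcendence basis, with $d\ge1$. Put $E_i=e^{q_i}$ and $F=\mathbb C(q_i,E_i:i\le d)$. The derivations $\partial_j=\partial/\partial q_j$ extend uniquely to $F$ and commute, and $g'=\sum_kq_k'\,\partial_kg$ for $g\in F$.

The $d\times d$ matrix $B_{ij}=\delta_{ij}-\partial_jE_i/E_i$ satisfies $Bq'=0$, so it is singular. Choose a relation $\sum_ic_iB_{ij}=0$ among its rows, over $F$, with minimal support and some $c_l=1$. Since $\partial_kB_{ij}=\partial_jB_{ik}$,
$$\sum_ic_i'B_{ij}=-\sum_{i,k}c_i\,q_k'\,\partial_jB_{ik}=\sum_{i,k}(\partial_jc_i)B_{ik}\,q_k'=0 .$$
This relation has smaller support. Linear independence is preserved by field extension, so all the $c_i$ are constant.

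Column $l$ now reads $1=\sum_ic_i\,\partial_lE_i/E_i$. Expand the $E_i$ as Puiseux series in $1/q_l$. Each logarithmic derivative is $O(1/q_l)$, a contradiction. □

*Proof of Proposition 1* Suppose that other stationary triples converge to the given one. We may assume that they share the zero set $T$ of $\pi$, the support $\Lambda$ of $x$, and the signs of $x$. Changing signs of columns of $A$, we may take $x\ge0$.

Put $I=\Lambda\cap T$, $U=\Lambda\setminus T$, $u=1/\alpha$, $v=1/\beta$, $\delta=u-v$, and $\rho=y-Ax$. With $x=0$ off $\Lambda$ and $\pi=0$ on $T$, stationarity gives
$$A_i\cdot\rho=\lambda(v+\delta\pi_i)\qquad(i\in\Lambda),\tag{12}$$
$$\pi_i=\frac{(1-p)u}{(1-p)u+pv\,e^{\delta x_i}}\qquad(i\notin T),\tag{13}$$
$$u(\pi\cdot x+\epsilon)=\sum_i\pi_i,\qquad \rho\cdot(y-\rho)+\lambda\epsilon(u+v)=\lambda n.\tag{14}$$
The last equation comes from adding the two relations of (4), in the form of the first equation of (14), and using $\lambda\omega\cdot x=\rho\cdot Ax$.

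The limit $\bar z=(\bar x,\bar\pi,\bar u,\bar v)$ is a non-isolated solution, so it is the center of a nonconstant holomorphic disc of complex solutions. Also $\bar\pi\cdot\bar x>0$. For $\epsilon=0$ this follows from (14), and for $\epsilon>0$ it holds because $\bar x$ has more than $K$ nonzero entries.

Discard the equations (13) with $i\in U$. The remaining equations are rational. They define an algebraic set $\mathcal X$ in the region where $\delta\neq0$ and $(1-p)u+pv\ne0$. Let $q=\delta x_U$.

**Claim.** The point $\bar z$ is isolated in its fiber of $q:\mathcal X\to\mathbb C^U$.

Granting the claim, apply the fiber dimension bound to the Zariski closure of the disc. It shows that all coordinates on the disc are algebraic over $\mathbb C(q)$. By (13), so are the $e^{q_i}$. Lemma 3 makes $q$ constant, and the claim then makes the disc constant, a contradiction.

To prove the claim, put $s=\bar\delta/\delta$, so that $x_U=s\bar x_U$ on the fiber. Let $\Pi$ be the orthogonal projection onto $(\operatorname{range}A_I)^\perp$, and define the real vectors
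$$g=A_U\bar x_U,\qquad b=\Pi g,\qquad h=A_I(A_I^\top A_I)^{-1}\mathbf 1,$$
with $h=0$ if $I$ is empty. The inverse exists because $|I|\le K$. Equations (12) for $i\in I$ determine $x_I$ and give
$$\rho=\Pi y-sb+\lambda vh .$$
Equations (12) for $i\in U$ then determine $\pi_U$ and give
$$\pi\cdot x=\frac{s^2L}{\bar\delta},\qquad L=\frac{b\cdot y-s\|b\|^2}{\lambda}+\nu v,\qquad \nu=g\cdot h-\|\bar x_U\|_1.$$
So the fiber is parametrized by the solutions $(s,v)$ of (14). The second of these equations becomes
$$\|b\|^2s^2+\lambda^2\|h\|^2v^2-(b\cdot y)s-\lambda(h\cdot y+2\epsilon)v+\lambda(n-\epsilon\bar\delta/s)=0.\tag{15}$$

If the claim fails, the solutions contain an algebraic curve through $(1,\bar v)$, less finitely many points. Go to infinity along it, either with $s\to\infty$, or with $s\equiv1$ and $v\to\infty$. We check that
$$1/v=O(1),\qquad \rho=O(v),\qquad L\asymp v.\tag{16}$$

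- If $b=0$, then (15) keeps $v$ away from zero. Also $L=\nu v$, and $\nu\ne0$ because $\bar\pi\cdot\bar x>0$.
- If $b\ne0$ and $h\ne0$, then (15) forces $s\to\infty$, with $v/s$ tending to a nonzero imaginary number. So $L/s$ has a limit with real part $-\|b\|^2/\lambda\neq0$.
- If $b\ne0$ and $h=0$, then (15) forces $v/s\to\infty$, and $\nu=-\|\bar x_U\|_1\ne0$.

This proves (16) in every case. It follows that $u/v\to1$, so $u(\pi\cdot x+\epsilon)\asymp s^2v^2$. However, $\pi_i=O(sv)$ on $U$ by (12), and $\pi_i\to1-p$ off $T\cup U$ by (13). Since $sv\to\infty$, the first equation of (14) fails. This proves the claim and the proposition. □

## References

1. C Ravazzi, E Magli, Improved iterative shrinkage-thresholding for sparse signal recovery via Laplace mixtures models. EURASIP J. Adv. Signal Process. **2018**, 46 (2018)
2. I Daubechies, M Defrise, C De Mol, An iterative thresholding algorithm for linear inverse problems with a sparsity constraint. Comm. Pure Appl. Math. **57**, 1413–1457 (2004)
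3. A Beck, *First-Order Methods in Optimization*, Chapter 10 (SIAM, Philadelphia, 2017)
4. RM Neal, GE Hinton, A view of the EM algorithm that justifies incremental, sparse, and other variants, in *Learning in Graphical Models* (Kluwer, Dordrecht, 1998), pp. 355–368
5. I Daubechies, R DeVore, M Fornasier, CS Güntürk, Iteratively reweighted least squares minimization for sparse recovery. Comm. Pure Appl. Math. **63**, 1–38 (2010)
6. JJ Moré, DC Sorensen, Computing a trust region step. SIAM J. Sci. Stat. Comput. **4**, 553–572 (1983)
7. M Benaïm, Dynamics of stochastic approximation algorithms, in *Séminaire de Probabilités XXXIII* (Springer, Berlin, 1999), pp. 1–68
8. H Attouch, J Bolte, BF Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. Math. Program. **137**, 91–129 (2013)
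9. M Tao, Whole-sequence convergence of variable-smoothing full-splitting methods via a lifted Kurdyka–Łojasiewicz framework. arXiv:2609.28306 (2026)
10. J Ax, On Schanuel's conjectures. Ann. Math. **93**, 252–268 (1971)
11. A Okuno, Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334 (2026)
12. C Améndola, JI Rodriguez, A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558 (2026)
13. EM Chirka, *Complex Analytic Sets* (Kluwer, Dordrecht, 1989)
14. D Mumford, *The Red Book of Varieties and Schemes*, 2nd edn. (Springer, Berlin, 1999)
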